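# Parallel Reinforcement Learning with log log M Communication Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $M$ agents that act for $T$ steps in independent copies of an unknown Markov Decision Process with $S$ states, $A$ actions and diameter $D$. Agarwal, Ganguly and Aggarwal obtained total regret $\tilde O(DS\sqrt{MAT})$ with $O(MSA\log(MT))$ communication rounds. For each $R\le\lceil\log_2\log_2M\rceil$, we give an algorithm with at most $R$ rounds and regret
$$\tilde O\big(M^{2^{-R-1}}\sqrt{HSAMT}+MDS^2A\big),$$
where $H\le D+1$ is one plus the span of the optimal bias. The algorithm knows neither $D$ nor $H$. With $\lceil\log_2\log_2M\rceil$ rounds, a number independent of $T,S,A$ and $D$, the leading term is the minimax rate of one agent acting for $MT$ steps. We also prove a lower bound that matches the leading term for each such $R$, up to logarithms, even when rounds are triggered adaptively.

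## I. Introduction

A fleet of robots or a group of servers often faces many copies of one control problem. Pooling observations speeds up learning, but every exchange requires the whole group to synchronize. We ask how many exchanges are needed for $M$ agents to learn as fast as one agent with $M$ times as much experience.

Agarwal, Ganguly and Aggarwal [1] studied this question for average-reward Markov Decision Processes (MDPs) without resets. Their algorithm dist-UCRL has regret $\tilde O(DS\sqrt{MAT})$ and uses $O(MSA\log(MT))$ rounds. The proof in their Appendix C also carries an additive regret term $\tilde O(M^2DS^{5/2}A^2)$. Our algorithm, cap-UCRL, improves all three quantities.

| | Leading regret term | Additive term | Rounds |
|---|---|---|---|
| dist-UCRL [1] | $DS\sqrt{MAT}$ | $M^2DS^{5/2}A^2$ | $O(MSA\log(MT))$ |
| Corollary 1 | $\sqrt{HSAMT}$ | $MDS^2A$ | $\lceil\log_2\log_2M\rceil$ |
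| Theorems 1 and 2 | $M^{2^{-R-1}}\sqrt{HSAMT}$ | $MDS^2A$ | $R$ |
| Lower bound, Theorem 3 | $M^{2^{-R-1}}\sqrt{DSAMT}$ | | $R$ |

The regret columns omit logarithms and powers of $R+1$.

The agents of dist-UCRL keep one policy between rounds, whereas ours re-plan from their own observations. The main difficulty is to make the pooled data cover the state–action pairs that will be visited in the next, much longer, epoch. We do this by *capping* the sample size in the exploration bonus at a multiple of the agent's own visit count. An optimistic plan then certifies that the agent's own data cover all near-optimal behavior. Averaging the $M$ certificates gives the required guarantee for the pooled data.

Section II reviews earlier work and Section III fixes the model. Section IV gives the algorithm, which Section V analyzes. Section VI states the lower bound and Section VII concludes. The remaining proofs are in the appendices.

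## II. Related Works

For one agent, Jaksch et al. [2] proved the upper bound $\tilde O(DS\sqrt{AT})$ and the lower bound $\Omega(\sqrt{DSAT})$. The rate $\tilde O(\sqrt{HSAT})$ was reached by Zhang and Ji [3], and tractably without prior knowledge by Boone and Zhang [4]. Zamir, Zurek and Chen [5] reduced the additive term to $HS^2A$ for known $H$ and $H^2S^3A$ for unknown $H$. Our planner is a variant of theirs. Both combine the span truncation of Fruit et al. [6] with a monotone Bernstein bonus in the style of Zhang, Ji and Du [7]. Estimating the diameter by online exploration appears in Tarbouriech et al. [8].

For episodic MDPs, federated algorithms attain near-optimal regret with round bounds that are logarithmic in the number of episodes and at least linear in $SA$ [9, 10]. Batched algorithms need a number of batches of the order of the episode length plus the double logarithm of the number of episodes [11]. These works assume resets and do not use local re-planning. Their bounds grow with the horizon.

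For $K$-armed bandits, Wang et al. [12] removed the dependence on $T$ by letting the agents first learn separately and then running $O(\log(MK))$ joint phases. We use their idea of a separate first epoch. Karpov and Zhang [13] study gap-dependent tradeoffs between rounds and regret in collaborative bandits.

Our epoch lengths, and the windows in our lower bound, adapt the grids of batched bandits [14, 15]. The principle that a low-regret strategy can cover all near-optimal policies comes from contextual bandits [16, 17], and was used for episodic MDPs in [18]. Here coverage is obtained from Bellman inequalities, without resets. To our knowledge, no earlier bound on the number of rounds for parallel average-reward MDPs is independent of $T$.

## III. System Model

The MDP has $S\ge2$ states and $A$ actions. We write $x=(s,a)$ for a state–action pair, and $s$ then denotes its state. Playing $x$ yields a reward in $[0,1]$ with mean $r(x)$ and a next state with law $P_x$.

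At step $t$, agent $i$ plays $x_{i,t}$ and receives $r_{i,t}$. Given the past, the outcomes of the agents are independent, and the law of each depends only on the pair played. Initial states are arbitrary.

For a function $f$ on states, let $\mathrm{sp}(f)=\max f-\min f$. Let $\sigma_p(f)$ be its standard deviation under a distribution $p$, and put
$$\sigma_x(f)=\sigma_{P_x}(f),\qquad \nabla_xf=f(s)-P_xf .$$

**Definition 1 (Diameter).** Let $\tau_z(s)$ be the least expected time to reach $z$ from $s$. The diameter is $D=\max_{s,z}\tau_z(s)$.

We assume $D<\infty$. Then $\tau_z(s)=1+\min_aP_{s,a}\tau_z$ for $s\neq z$. The optimal gain $\rho^*$ and an optimal bias $h^*$ satisfy
$$\gamma(x):=\rho^*-r(x)+\nabla_xh^*\ge0, \tag{1}$$
with equality for some action in every state. Moreover $\mathrm{sp}(h^*)\le D$ [19]. We normalize $\min h^*=0$ and set
$$H=1+\mathrm{sp}(h^*)\le 2D,\qquad v(x)=1+\sigma_x^2(h^*).$$

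A *communication round* takes place between two steps. Every agent sends a message to the server and receives a reply. As in [1], any agent may call a round. An agent's actions may depend on its own observations and on the replies it has received. The regret is
$$\Delta(t)=\rho^*Mt-\sum_{i\le M}\sum_{t'\le t}r_{i,t'} .$$

## IV. cap-UCRL Algorithm

The inputs are $S,A,M,T$, a round budget $R\ge0$, and $\delta\in(0,1)$. Put $\ell=2\log(4MSAT/\delta)$.

Each agent stores all its own observations and the pooled observations received in the latest round. For a pair $x$, let

- $n(x)$ be the larger of $1$ and the agent's own visit count;
- $N(x)$ be the pooled count, which is zero before the first round;
- $q(x)=\max\{n(x),N(x)\}$.

The estimates $\hat r(x)$ and $\hat P_x$ are computed from the larger of the two samples. If both are empty, $\hat r(x)=0$ and $\hat P_x$ is uniform. The symbols $\hat\sigma_x$ and $\hat\nabla_x$ refer to $\hat P_x$. We drop the argument $x$ when it is clear.

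Planning uses a span parameter $W\ge5$ and a cap $m\ge1$. Define
$$\alpha=\frac{16\ell}{\min\{q,\,mn\}},\qquad \xi=\frac{WS\ell}{n},$$
$$Q_x(h)=\hat r+\hat P_xh+\sqrt{\alpha\big(1+\hat\sigma_x^2(h)\big)+W^2\alpha^2}+240\,\xi,$$
$$\mathcal Lh(s)=\max_aQ_{s,a}(h),\qquad \mathcal Th(s)=\min\Big\{\mathcal Lh(s),\ \min_{s'}\mathcal Lh(s')+W\Big\}.$$
A *plan* is a pair $(g,h)$ with $\mathrm{sp}(h)\le W$ and
$$g-1/T\le \mathcal Th(s)-h(s)\le g\quad\text{for all }s. \tag{2}$$
Appendix A shows that $O(WT\log(WT))$ applications of $\mathcal T$ produce a plan. We call a plan *clean* if $g\le2$ and $\mathcal Th=\mathcal Lh$.

A *stage* is an interval of steps with fixed $W,m,N$. The agent computes a plan at the start of the stage and whenever one of its own counts reaches $1,2,4,8,\dots$. It plays greedily for $Q_{s,a}(h)$, with all estimates frozen at the time of the plan.

For absolute constants $c_1\ge1\ge c_2>0$ fixed in Section V, let
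$$K(W)=\lceil c_1WS^2A\ell^2\rceil,\qquad m_k=\max\{1,c_2M\}^{1-2^{-k}}.$$

**Algorithm 1: cap-UCRL at agent $i$** (execution stops after step $T$).

1. *Warm-up.* For $W=5,10,20,\dots$, run a stage of $K(W)$ steps with $m=1$. Stop after the first stage that contains a clean plan whose kernel $\hat P$ has diameter at most $W$. Set $W_i=40W$.
2. *Epoch 0.* Run a stage with parameters $(W_i,1)$ until the first round. Agent 1 sets $L_0=\max\{8K(W_1),\lceil T/m_R\rceil\}$ and calls that round after step $2L_0$.
3. *Epochs $k=1,\dots,R$.* Take part in a round: upload transition counts and reward sums, and receive their totals and $L_0$. Then run a stage of $L_k=\lceil m_kL_0\rceil$ steps with parameters $(W_i,m_k)$.

An agent still in its warm-up at the first round ends it and sets $W_i=40W$. With high probability this does not happen.

## V. Results for cap-UCRL

**Theorem 1.** There is an absolute constant $C$ such that, for every MDP of finite diameter, with probability at least $1-\delta$,
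$$\max_{t\le T}\Delta(t)\le C(R+1)\Big(M^{2^{-R-1}}\,\ell\sqrt{HSAMT}+MDS^2A\,\ell^2\Big).$$

**Theorem 2.** cap-UCRL always uses at most $R$ rounds. In each round, an agent sends and receives $O(S^2A)$ numbers.

*Proof.* Agent 1's warm-up lasts at most $L_0$ steps, so it can call the first round on time. Rounds occur only at the starts of epochs $1,\dots,R$. Since $m_RL_0\ge T$, epoch $R$ does not end before step $T$. The message size is immediate. ∎

**Corollary 1.** Let $M\ge2$. With $\lceil\log_2\log_2M\rceil$ rounds, the regret is $\tilde O(\sqrt{HSAMT}+MDS^2A)$ with probability at least $1-\delta$. If $T\ge2$ is unknown, the same bound holds with at most $\lceil\log_2T\rceil\lceil\log_2\log_2M\rceil$ rounds.

*Proof.* For this $R$ we have $M^{2^{-R-1}}\le\sqrt2$. For unknown $T$, restart on blocks of length $2^j$, $j\ge1$, with confidence parameters $\delta/(2j^2)$, and sum the bounds. ∎

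We now give the lemmas behind Theorem 1. Write $\Lambda=DS^2A\ell^2$, and let $\lesssim$ hide absolute constants. The first lemma is proved in Appendix A.

**Lemma 1.** With probability at least $1-12M^2S^2ATe^{-\ell}$, every estimate used by any agent satisfies, for all $f\in\{h^*,\tau_1,\dots,\tau_S\}$,
$$|\hat r-r|\le\sqrt{\ell/q},\qquad |(\hat P_x-P_x)f|\le\sigma_x(f)\sqrt{2\ell/q}+\mathrm{sp}(f)\,\ell/q,$$
$$d_x^2:=\sum_y\Big(\sqrt{\hat P_x(y)}-\sqrt{P_x(y)}\Big)^2\le\frac{4S\ell}{q}\le\frac{4\xi}{W}.$$

The next lemma absorbs a variance term into a bounded potential.

**Lemma 2.** Let $\mathrm{sp}(f)\le2U$. There is a function $u$ with values in $[0,4U]$, depending only on $f$ and $U$, such that for every state $s$, distribution $p$ and numbers $\phi,\psi\ge0$,
$$\phi\le\psi+f(s)-pf+\frac{\sigma_p^2(f)}{8U}\quad\Longrightarrow\quad \phi\le3\psi+u(s)-pu .$$

*Proof.* Shift $f$ into $[-U,U]$ and let $u=2f-f^2/(2U)+5U/2$. Then
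$$u(s)-pu=\lambda\,\big(f(s)-pf\big)+\frac{\sigma_p^2(f)}{2U},\qquad \lambda=2-\frac{f(s)+pf}{2U}\in[1,3].$$
By the hypothesis, this is at least $\phi-3\psi+(\tfrac12-\tfrac38)\sigma_p^2(f)/U$. ∎

Such inequalities can be summed along a trajectory with no $\sqrt T$ fluctuation term.

**Lemma 3.** Fix an agent, a constant $U>0$ and a random interval $I$ of steps. Suppose that the event $\{t\in I\}$, numbers $\phi_t,\psi_t$ and a function $u_t$ are determined by the joint history before the outcome of step $t$. With probability at least $1-e^{-\ell}$, the following implication holds. If
$$\phi_t,\psi_t\ge0,\qquad 0\le u_t\le U,\qquad \phi_t\le\psi_t+\nabla_{x_t}u_t \tag{3}$$
for all $t\in I$, and $I$ splits into $J$ intervals on which $u_t$ does not change, then
$$\sum_{t\in I}\phi_t\le2\sum_{t\in I}\psi_t+2U(J+\ell).$$

*Proof.* If $t\in I$ and (3) holds, let
$$Y_t=\frac{U+u_t(s_{t+1})}{U+u_t(s_t)}\exp\Big(\frac{\phi_t}{2U}-\frac{\psi_t}{U}\Big).$$
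Otherwise let $Y_t=1$. The fraction has conditional mean at most $1+\psi_t/U-\phi_t/(2U)$, so $Y_t$ has conditional mean at most $1$. By Markov's inequality, $\prod_tY_t\le e^\ell$ with probability at least $1-e^{-\ell}$. Under the premise, the fractions telescope to at least $2^{-J}$. Take logarithms. ∎

We apply Lemma 3 at most three times per agent and stage, and use one further martingale bound with failure probability $e^{-\ell}$. Together with Lemma 1, the total failure probability is at most $13M^2S^2ATe^{-\ell}\le\delta$. For the rest of this section, assume that none of these bounds fails.

The next lemma is proved in Appendix B. Its part (c) concerns all pairs, including those that the plan does not play.

**Lemma 4.** Let $(g,h)$ be a plan with $W\ge5D$, and put $e(x)=g-\rho^*+\gamma(x)$. There are functions $u^+,u^-$ with values in $[0,4W]$, determined by $h,h^*,W$, such that:

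(a) $g\ge\rho^*$.

(b) Every greedy pair satisfies $e(x)\le5\sqrt{\alpha v}+1203\,\xi+3/T+\nabla_xu^+$.

(c) If $g\le2$, then the plan is clean, the agent has visited every pair, and every pair satisfies $\frac12\sqrt{\alpha v}\le3e(x)+\nabla_xu^-$.

For a stage of one agent, a subscript $t$ refers to the plan in use at step $t$. Let $Z=\sum_te_t(x_t)$. By (a), $Z$ bounds both $\sum_t\gamma(x_t)$ and $\sum_t(g_t-\rho^*)$.

**Lemma 5.** A stage with $5D\le W\le400D$ that runs for $L$ steps satisfies, for every $\mu\ge1$,
$$Z\lesssim\sum_t\sqrt{\alpha_t(x_t)v(x_t)}+\Lambda, \tag{4}$$
$$\sum_tv(x_t)\lesssim H(L+Z+H\ell), \tag{5}$$
$$\sum_t\sqrt{\frac{\ell\,v(x_t)}{\mu\,n_t(x_t)}}\lesssim\ell\sqrt{HSAL/\mu}+\sqrt{\Lambda Z}+\Lambda, \tag{6}$$
$$Z\lesssim\ell\sqrt{HSAL}+\Lambda. \tag{7}$$
The hidden constants do not depend on $c_1$ or $c_2$.

*Proof.* The stage has $O(SA\ell)$ plans. At the agent's $j$th visit to $x$ we have $n_t(x)\ge j/2$. Hence $\sum_t1/n_t(x_t)\lesssim SA\ell$ and $\sum_t\xi_t(x_t)\lesssim\Lambda$. Lemma 4(b) and Lemma 3 with $U=1600D$ give (4).

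By (1), $\nabla_xh^*\le1+\gamma(x)$. Therefore
$$v(x)=1+P_x(h^{*2})-h^*(s)^2+(\nabla_xh^*)\big(h^*(s)+P_xh^*\big)\le3H+2H\gamma(x)+\nabla_x(H^2-h^{*2}).$$
Lemma 3 with $U=H^2$ gives (5), and Cauchy–Schwarz then gives (6).

Finally $\alpha\le16\ell/n$. Combining (4) with (6) for $\mu=1$ and solving for $Z$ gives (7). ∎

Since $\ell\sqrt{HSAL}\le\sqrt{\Lambda L}$, we can fix $c_1$ so that (7) implies $Z\le L$ whenever $L\ge5c_1\Lambda$. In such a stage, the plan with the smallest $g$ among those used satisfies
$$g-\rho^*\le Z/L\le1. \tag{8}$$
In particular, Lemma 4(c) applies to it. Appendix C uses this fact to prove the following.

**Lemma 6.** Every warm-up lasts at most $40c_1\Lambda$ steps. If it finishes, then $5D\le W_i\le400D$.

Thus $L_0\ge40c_1\Lambda$, and each agent's epoch 0, if completed, has between $L_0$ and $2L_0$ steps. Let $Z_{i,k}$ be the value of $Z$ for agent $i$ in epoch $k$, and put
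$$\bar Z_k=\frac1M\sum_iZ_{i,k},\qquad \kappa_k=\sqrt{m_{k-1}/M}.$$
The last lemma is the coverage property of the pooled data.

**Lemma 7.** At the start of epoch $k\ge1$, there is a function $\bar u$ with values in $[0,1600D]$, determined by the past, such that every pair satisfies
$$\frac{2}{\kappa_k}\sqrt{\frac{\ell\,v(x)}{N(x)}}\le\frac{3\bar Z_{k-1}}{L_{k-1}}+3\gamma(x)+\nabla_x\bar u .$$

*Proof.* For each agent $j$, take the plan of epoch $k-1$ given by (8), and let $n_j$ be its counts. The cap ensures $\alpha\ge16\ell/(m_{k-1}n_j)$. Lemma 4(c) gives
$$2\sqrt{\frac{\ell\,v(x)}{m_{k-1}n_j(x)}}\le\frac{3Z_{j,k-1}}{L_{k-1}}+3\gamma(x)+\nabla_xu_j^- .$$
Each agent had visited every pair, so $\sum_jn_j(x)\le N(x)$. By convexity, $\frac1M\sum_jn_j(x)^{-1/2}\ge\sqrt{M/N(x)}$. Average over $j$. ∎

*Proof of Theorem 1.* We bound three sources of regret. We may assume $T>40c_1\Lambda$, since otherwise $\Delta(t)\le MT\lesssim M\Lambda$. Outside the warm-up, we use the identity
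$$\rho^*-r_{i,t}=\gamma(x_{i,t})+X_{i,t}+h^*(s_{i,t+1})-h^*(s_{i,t}),$$
where $X_{i,t}=r(x_{i,t})-r_{i,t}+P_{x_{i,t}}h^*-h^*(s_{i,t+1})$.

**1. Regret from the warm-up and boundary terms.** By Lemma 6, the warm-ups cost $O(M\Lambda)$. The differences of $h^*$ telescope to at most $MH$.

**2. Regret from suboptimal actions.** The gaps $\gamma$ sum to at most $M\sum_k\bar Z_k$. Put $B=\ell\sqrt{HSAL_0}+\Lambda$. By (7), $\bar Z_0\lesssim B$.

If $c_2M\le1$, then $L_0\ge T$ and there is no later epoch. Otherwise $m_k^2=c_2Mm_{k-1}$, so
$$\kappa_k\le\kappa_k\frac{L_k}{L_{k-1}}\le\frac{2m_k}{\sqrt{Mm_{k-1}}}=2\sqrt{c_2}.$$
Apply Lemma 3 to the inequality of Lemma 7 along agent $i$'s trajectory in epoch $k$. This gives
$$\sum_t\sqrt{\frac{\ell\,v(x_t)}{N(x_t)}}\lesssim\kappa_k\Big(\frac{L_k}{L_{k-1}}\bar Z_{k-1}+Z_{i,k}+D\ell\Big)\lesssim\sqrt{c_2}\,(\bar Z_{k-1}+Z_{i,k})+\Lambda .$$
We also have $\sqrt\alpha\le4\sqrt{\ell/N}+4\sqrt{\ell/(m_kn)}$ and $L_k/m_k\le2L_0$. Hence (4), and (6) with $\mu=m_k$, yield
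$$Z_{i,k}\le C'\Big(\sqrt{c_2}\,(\bar Z_{k-1}+Z_{i,k})+\sqrt{\Lambda Z_{i,k}}+B\Big),$$
where $C'\ge1$ does not depend on $c_2$.

Fix $c_2=(4C')^{-2}$ and use $C'\sqrt{\Lambda Z}\le Z/4+C'^2\Lambda$. Then
$$Z_{i,k}\le\tfrac12\bar Z_{k-1}+O(B).$$
Averaging over $i$ and using induction, $\bar Z_k\lesssim B$ uniformly in $k$. Since $L_0\lesssim\Lambda+T/m_R$ and $m_R\ge c_2M^{1-2^{-R}}$,
$$M\sum_k\bar Z_k\lesssim(R+1)\Big(M^{2^{-R-1}}\ell\sqrt{HSAMT}+M\Lambda\Big). \tag{9}$$

**3. Regret from random rewards and transitions.** Ordered by $(t,i)$, the variables $X_{i,t}$ outside the warm-ups are martingale differences. They are bounded by $H$ and have conditional variance at most $2v(x_{i,t})$.

Let $\lambda=\min\{1/H,\sqrt{\ell/(HMT)}\}$. Using $e^y\le1+y+y^2$ for $y\le1$ and Ville's inequality, with probability at least $1-e^{-\ell}$ all partial sums are at most $2\lambda\sum v(x_{i,t})+\ell/\lambda$. By (5), this is
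$$\lesssim\sqrt{\ell HMT}+M\sum_k\bar Z_k+(R+1)MH\ell .$$

Adding the three parts and using (9) proves the theorem. ∎

## VI. Lower Bound for Protocols with R Rounds

The lower bound allows unlimited messages and shared randomness. The decision to hold a round may depend on the entire joint history. Event-triggered rules such as that of [1] are therefore covered.

**Theorem 3.** Let $G=R+1$, and suppose
$$S\ge2G,\qquad A\ge80G,\qquad D\ge8\log_2S,\qquad T\ge GMDSA.$$
For every protocol with at most $R$ rounds, there is an MDP with $S$ states, $A$ actions and diameter at most $D$, and an initial state, such that
$$\mathbb E\,\Delta(T)\ge c\,G^{-5}\,M^{2^{-R-1}}\sqrt{DSAMT}.$$
Here $c>0$ is an absolute constant.

The proof, in Appendix D, places $R+1$ learning problems in one MDP, each tuned to its own time window. Some window contains no round, and there each agent faces the corresponding problem with too little data.

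Suppose the hypotheses hold for $R=\lceil\log_2\log_2M\rceil$, and that $T\ge MDS^3A$. Theorem 1 with $\delta=1/(MT)$ then shows that, for this and every smaller $R$, the minimax expected regret with $R$ rounds is
$$\tilde\Theta\big(M^{2^{-R-1}}\sqrt{DSAMT}\big).$$
If $T$ is also polynomial in $M$, then regret $\tilde O(\sqrt{DSAMT})$ forces $M^{2^{-R-1}}\le\mathrm{polylog}\,M$. This means $R\ge\log_2\log_2M-O(\log\log\log M)$. In this regime, the round count in Corollary 1 is optimal up to a factor $1+o(1)$.

## VII. Conclusion

Parallel agents in a communicating MDP reach the minimax regret rate with $\lceil\log_2\log_2M\rceil$ rounds, however long the known horizon is. With $R$ rounds the loss is a factor $M^{2^{-R-1}}$, which cannot be improved beyond logarithms. We have not shown that the additive term $MDS^2A$ is optimal. The tradeoff for short horizons, where that term dominates, remains open.

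## Appendix A. Existence of Plans and Concentration Bounds

**Existence of plans.** Let $\mathcal H=\{h:\mathrm{sp}(h)\le W\}$, which is convex. Let $b_x(h)\ge W\alpha$ denote the square root in $Q_x(h)$. On $\mathcal H$,
$$\frac{\partial Q_x}{\partial h(y)}=\hat P_x(y)\Big(1+\frac{\alpha\,(h(y)-\hat P_xh)}{b_x(h)}\Big)\ge0 .$$
So $\mathcal L$ and $\mathcal T$ are monotone on $\mathcal H$. They also commute with adding constants. Hence $\mathcal T:\mathcal H\to\mathcal H$ is nonexpansive in span.

Put $\eta=1/(2WT)$, $h_0=0$ and $h_{j+1}=(1-\eta)\mathcal Th_j$. For $j\ge\eta^{-1}\log(1/\eta)$,
$$\mathrm{sp}(\mathcal Th_j-h_j)\le\mathrm{sp}(h_{j+1}-h_j)+\eta W\le(1-\eta)^jW+\eta W\le1/T .$$
Thus $h=h_j$ and $g=\max(\mathcal Th_j-h_j)$ form a plan.

**Proof of Lemma 1.** For each pair, consider $M+1$ sequences of outcomes: one for each agent, and the pooled sequence ordered by $(t,i)$. Extended by fresh draws, each sequence is i.i.d. Every nonempty sample used by the algorithm is a prefix of one of them, of length $q\le MT$.

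Apply Hoeffding's inequality to the rewards. Apply Bernstein's inequality to $h^*$, the $S$ functions $\tau_z$, and the $S$ state indicators. This gives the first two bounds, with total failure probability at most
$$(M+1)\,SA\cdot MT\,(4S+4)e^{-\ell}\le12M^2S^2ATe^{-\ell}.$$

With $\zeta=\ell/q$, the indicators give $|\hat P_x(y)-P_x(y)|\le\sqrt{2P_x(y)\zeta}+\zeta$. This implies $\sqrt{\hat P_x(y)}\le\sqrt{P_x(y)}+\sqrt\zeta$. It also implies $\sqrt{P_x(y)}-\sqrt{\hat P_x(y)}\le2\sqrt\zeta$: this is trivial if $P_x(y)\le4\zeta$, and otherwise follows on dividing by $\sqrt{P_x(y)}$. Summing the squares bounds $d_x^2$.

For empty samples, all three bounds are trivial. ∎

**Comparing two distributions.** Let $d=\|\sqrt{p'}-\sqrt p\|_2$. For every $f$,
$$|\sigma_{p'}(f)-\sigma_p(f)|\le d\,\mathrm{sp}(f),\qquad |(p'-p)f|\le2d\,\sigma_p(f)+d^2\,\mathrm{sp}(f). \tag{10}$$
To see this, center $f$ so that $pf=0$. The first bound follows from $\sigma_{p'}(f)\le\|\sqrt{p'}f\|_2$, the triangle inequality and symmetry. The second follows from Cauchy–Schwarz and the identity $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$.

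In particular, if $\mathrm{sp}(f)\le2U$, then
$$|(p'-p)f|\le10Ud^2+\frac{\sigma_p^2(f)}{8U}. \tag{11}$$

## Appendix B. Proof of Lemma 4

Let $h\in\mathcal H$, $f=h-h^*$ and $\omega=\sqrt{\xi/W}$. Then $\mathrm{sp}(f)\le2W$, $d_x\le2\omega$, and $4\sqrt{\ell/q}\le\sqrt\alpha\le4\omega$. Lemma 1 and (10) give
$$|\hat r-r|+|(\hat P_x-P_x)h^*|\le\sqrt{3v\ell/q}+\xi\le\tfrac12\sqrt{\alpha v}+\xi,$$
$$|(\hat P_x-P_x)f|\le4\omega\,\sigma_x(f)+8\xi,$$
$$|b_x(h)-\sqrt{\alpha v}|\le W\alpha+\sqrt\alpha\,\big(Wd_x+\sigma_x(f)\big)\le24\xi+4\omega\,\sigma_x(f).$$
Since $8\omega\sigma_x(f)\le128\xi+\sigma_x^2(f)/(8W)$, we obtain
$$\frac12\sqrt{\alpha v}-\frac{\sigma_x^2(f)}{8W}\le Q_x(h)-r-P_xh\le\frac32\sqrt{\alpha v}+401\xi+\frac{\sigma_x^2(f)}{8W}. \tag{12}$$

For $w=-3\tau_z\in\mathcal H$, the same two results give $|(\hat P_x-P_x)w|\le\sqrt\alpha\,\hat\sigma_x(w)+4\xi$. Therefore
$$Q_x(-3\tau_z)\ge-3P_x\tau_z. \tag{13}$$

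**(a)** By (12) at $h^*$, we have $\mathcal Lh^*\ge\rho^*+h^*$. Since $\mathrm{sp}(h^*)\le W$, also $\mathcal Th^*\ge\rho^*+h^*$. Let $s$ minimize $h-h^*$. By (2) and monotonicity, $g+h(s)\ge\mathcal Th(s)\ge\rho^*+h(s)$.

**(b)** A greedy pair satisfies $g-1/T+h(s)\le Q_x(h)$. By (12) and (1),
$$e(x)\le\frac32\sqrt{\alpha v}+401\xi+\frac1T+\nabla_x(-f)+\frac{\sigma_x^2(f)}{8W}.$$
Apply Lemma 2 to $-f$ with $U=W$.

**(c)** Let $g\le2$. Call a state $z$ *truncated* if $\mathcal Th(z)<\mathcal Lh(z)$. Such a state has $\mathcal Th(z)=\min\mathcal Th+W$. By (2), it satisfies
$$h(z)\ge\min h+W-1\ge\min h+4D.$$

Suppose that some $z$ is truncated. Let $s$ minimize $h+3\tau_z$, with minimum value $c$. Then $h(s)\le c\le\min h+3D$. So $s$ is not truncated, and in particular $s\ne z$. Since $h\ge c-3\tau_z$, monotonicity and (13) give
$$g+h(s)\ge\mathcal Lh(s)\ge c-3\min_aP_{s,a}\tau_z=h(s)+3 .$$
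This contradicts $g\le2$, so the plan is clean.

Consequently $g+h(s)\ge Q_x(h)$ for every pair. An unvisited pair would have $Q_x(h)\ge\min h+240W$, which is impossible. Finally, (12) and (1) give
$$\frac12\sqrt{\alpha v}\le e(x)+\nabla_xf+\frac{\sigma_x^2(f)}{8W}.$$
Apply Lemma 2 to $f$ with $U=W$. ∎

## Appendix C. Proof of Lemma 6

We use a consequence of optional stopping. If every $s\ne z$ has an action with $\nabla_xw\ge c>0$, then $z$ can be reached in expected time at most $\mathrm{sp}(w)/c$. The same holds for the kernel $\hat P$.

Whatever the value of $W$, a clean plan satisfies
$$240\,\xi\le2+\hat\nabla_xh\quad\text{for all }x. \tag{14}$$

**Stopping implies $D\le8W$.** Suppose a clean plan has empirical hitting times $\hat\tau_z\le W$ for all $z$. Fix $z$ and let $f=h+3\hat\tau_z$, which has span at most $4W$. For $s\neq z$, the action that is optimal for $\hat\tau_z$ satisfies $1+240\xi\le\hat\nabla_xf$. By (11) with $U=2W$,
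$$1+240\xi\le80\xi+\nabla_xf+\frac{\sigma_x^2(f)}{8U}.$$
Lemma 2 yields $1\le\nabla_xu$ with $0\le u\le8W$. Hence $D\le8W$ and $W_i\ge5D$.

In particular, the first round does not occur before step $16K(5D)\ge80c_1\Lambda$. The warm-up stages with $W\le10D$ have total length at most $40c_1\Lambda$, so no round interrupts them.

**The agent stops no later than the first stage with $W\ge5D$.** This stage has $W\le10D$. If it is completed, it contains a clean plan by (8) and Lemma 4(c).

Fix $z$. For $s\ne z$, take the action with $\nabla_x\tau_z=1$. Apply (11) with $p=\hat P_x$ and $U=D/2$, noting that $10Ud_x^2\le4\xi$. Lemma 2 then gives
$$1\le12\xi+\hat\nabla_xu,\qquad 0\le u\le2D.$$
By (14), $0.9\le\hat\nabla_x(u+h/20)$. The function $u+h/20$ has span at most $0.45W$. So $\hat P$ has diameter at most $W/2$, and the agent stops with $W_i\le400D$. ∎

## Appendix D. Proof of the Lower Bound

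The notation introduced here is local to this appendix.

**Time windows.** For $k=0,\dots,R$, set
$$\mu_k=M^{1-2^{-k}},\qquad T'=\frac{T}{2G\mu_R},\qquad l_k=\lfloor\mu_kT'\rfloor,\qquad N_k=2G\mu_k^2T' .$$
Let $t_k=\sum_{j<k}l_j$ and $I_k=\{t_k+1,\dots,t_k+l_k\}$. These windows end by step $T/2$. The hypotheses and the identity $M\mu_{k-1}=\mu_k^2$ give
$$l_k\ge\mu_kT'/2\ge40G^2D,\qquad Mt_k+l_k\le N_k,\qquad N_k\ge DSA. \tag{15}$$

**The MDPs.** Put
$$n=S-1,\qquad n_0=\lfloor n/G\rfloor,\qquad A'=A-2,\qquad p=\frac2D,\qquad \eta=\frac1{24G}.$$
The states are $\mathbb Z_n$ and one further state $\top$. Choose disjoint groups $\mathcal G_0,\dots,\mathcal G_R\subseteq\mathbb Z_n$ of size $n_0$. Let $\epsilon(s)=\epsilon_k$ on $\mathcal G_k$, and $\epsilon(s)=0$ outside the groups, where
$$\epsilon_k=\sqrt{\frac{\eta^3n_0A'}{27pN_k}}\le\frac12 .$$
The reward is $1$ in $\top$ and $0$ elsewhere. The transitions are as follows.

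- From $\top$, every action leads to a uniform state of $\mathbb Z_n$ with probability $p$, and otherwise stays.
- In $s\in\mathbb Z_n$, two *moves* lead deterministically to $2s$ and $2s+1$.
- The other $A'$ actions in $s$ are *trials*. Trial $a$ leads to $\top$ with probability $p(1+\epsilon(s)\mathbf 1\{a=\theta_s\})$, and otherwise to a uniform state of $\mathbb Z_n$.

The good trials $\theta_s$ are independent and uniform. Probabilities and expectations below include this prior. The diameter is at most $1/p+\lceil\log_2n\rceil\le D$.

Let $\bar\epsilon$ be the average of $\epsilon$ over $\mathbb Z_n$, and let $\beta=1/(2+\bar\epsilon)\ge1/3$. Substitution shows that (1) is solved by
$$\rho^*=1-\beta,\qquad h^*(\top)=\beta/p,\qquad h^*(s)=\beta(\epsilon(s)-\bar\epsilon).$$
Good trials and actions in $\top$ have gap zero. Other trials have gap $\beta\epsilon(s)$, and moves have gap at least $\beta/2$. Start all agents at a minimizer of $h^*$, which does not depend on $\theta$. Then
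$$\mathbb E\Delta(T)\ge\mathbb E\sum_{i,t}\gamma(x_{i,t}).$$

**A window without communication.** There are $G$ windows and at most $G-1$ rounds. Fix $k$ such that, with probability at least $1/G$, no round immediately follows any step of $I_k$. Fix an agent $i$.

Call a step of agent $i$ *costly* if it plays a move, or a wrong trial in $\mathcal G_k$. A costly step has gap at least $\epsilon_k/3$.

Let $F_t$ be the event that no round immediately follows any of the steps $t_k+1,\dots,t-1$. Put
$$y_t=\mathbb P(F_t,\ s_{i,t}=\top),\qquad z_t=\mathbb P(F_t,\ s_{i,t}\ne\top).$$
For $t\in I_k$, we have $y_t+z_t\ge1/G$ and $y_{t+1}\le(1-p)y_t+2pz_t$. Summing the second inequality gives $\sum y_t\le1/p+2\sum z_t$. By (15),
$$\sum_{t\in I_k}z_t\ge\frac{l_k}{6G}. \tag{16}$$

**The agent cannot guess the good trials.** Consider the coupled run in which all rounds following steps $t_k+1,t_k+2,\dots$ are suppressed. For $t\in I_k$, let $\pi_t(s)$ be the action that agent $i$ would play at step $t+1$ of this run if its next state were $s$.

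The map $\pi_t$ is determined by a *record* consisting of the random seeds, all transitions through step $t_k$, and agent $i$'s transitions at steps $t_k+1,\dots,t-1$. By (15), the record has at most $N_k$ transitions. We claim that
$$\sum_{s\in\mathcal G_k}\mathbb P\big(\pi_t(s)=\theta_s\big)\le\eta n_0. \tag{17}$$

Let $\nu=3N_k/(\eta n_0)$. In any record, at most $\eta n_0/3$ states have more than $\nu$ outgoing transitions.

Fix $s\in\mathcal G_k$ and the other coordinates of $\theta$. Cut the record just before it would contain more than $\nu$ transitions from $s$. Let $\mathbb P_a$ be the law of the cut record when $\theta_s=a$. Let $\mathbb P_0$ be its law when all trials in $s$ succeed with probability $p$. The chain rule gives
$$\sum_a\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\nu\,\mathrm{kl}\big(p,p(1+\epsilon_k)\big)\le2\nu p\epsilon_k^2 .$$
The events "the record is not cut and $\pi_t(s)=a$" are disjoint. By Pinsker's and Jensen's inequalities, the probability that the record is not cut and $\pi_t(s)=\theta_s$ is at most
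$$\frac1{A'}+\sqrt{\frac{\nu p\epsilon_k^2}{A'}}\le\frac{2\eta}3.$$
Summing over $s$ and adding the states for which the record is cut proves (17).

**Counting costly steps.** Let $w=n_0/n\ge1/(2G)$. For $t\in I_k$, consider the event that $F_t$ holds, $s_{i,t}\ne\top$, and step $t$ is either a move or a trial that lands in $\mathcal G_k$. Its probability is at least $wz_t/2$. On this event, step $t$ or step $t+1$ is costly, with two exceptions.

1. A round immediately follows step $t$. The events $F_t\setminus F_{t+1}$ are disjoint, so their probabilities sum to at most $1$.
2. The trial lands in some $s\in\mathcal G_k$ with $\pi_t(s)=\theta_s$. Given $\theta$ and the past, a trial lands in each state of $\mathbb Z_n$ with probability at most $1/n$. By (17), this exception has probability at most $w\eta$.

Each costly step is counted at most twice. By (16) and (15), the expected number of costly steps of agent $i$ is at least
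$$\frac12\Big(\frac{wl_k}{12G}-w\eta l_k-1\Big)\ge\frac12\Big(\frac{l_k}{48G^2}-1\Big)\ge\frac{l_k}{192G^2}.$$

Finally, $\epsilon_k\gtrsim G^{-2}\sqrt{DSA/N_k}$ and $l_k/\sqrt{N_k}\ge\sqrt{T/\mu_R}/(4G)$. Summing over the agents,
$$\mathbb E\Delta(T)\gtrsim G^{-5}M\sqrt{DSAT/\mu_R}=G^{-5}M^{2^{-R-1}}\sqrt{DSAMT}.$$
Some fixed $\theta$ attains at least this average. ∎
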